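# The Price of Delay in Distributed Tracking of Time-Varying Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ agents track the fixed point of a time-varying $L$-contraction. Each agent evaluates one coordinate of the map per step, the fixed point drifts by at most $\sigma$ per step, and evaluations take $T$ steps to reach the other agents. In the $\ell_\infty$ norm, the running fixed-point iteration has a worst-case error of order $\sigma T/(1-L)$. This paper determines the smallest error attainable by any deterministic algorithm. For $L\ge1/2$ and exact evaluations, up to factors depending only on $N$, it equals
$$\sigma T+\frac{\sigma T^{\frac{N-3}{N-2}}}{1-L}\quad(\ell_\infty,\ N\ge4),\qquad\qquad \sigma T+\frac{\sigma T^{\frac{N-2}{N-1}}}{\sqrt{1-L}}\quad(\ell_2,\ N\ge2).$$
In the $\ell_\infty$ norm, the running iteration is therefore suboptimal for a network of fixed size, but optimal up to an absolute constant once $N\ge 3+\log_2T$. Inexact evaluations are covered, as is the synchronous problem in an arbitrary norm.

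## I. Introduction

Let $f^{(t)}:\mathbb R^m\to\mathbb R^m$, $t=0,1,\dots$, be contractions with constant $L<1$ whose fixed points $z^{(t)}$ move by at most $\sigma$ per step. If an approximation $\tilde f^{(t)}$ of accuracy $e_f$ can be evaluated once per step, the usual way to follow $z^{(t)}$ is the running iteration $x^{(t+1)}=\tilde f^{(t)}(x^{(t)})$. Bernstein and Dall'Anese [1] proved that, in any norm,
$$\limsup_{t\to\infty}\|x^{(t)}-z^{(t)}\|\le\frac{e_f+\sigma}{1-L}.\tag{1}$$
They also considered agents that share the coordinates and use copies of each other's variables that are up to $T_d$ steps old. For $\ell_\infty$ contractions they obtained
$$\limsup_{t\to\infty}\|x^{(t)}-z^{(t)}\|_\infty\le\frac{e_f+\sigma(1+LT_d)}{1-L}.\tag{2}$$
For $\ell_2$ contractions they stated a bound that requires $L$ to be small.

In (2), the delay multiplies the condition number $1/(1-L)$. This paper asks whether that product belongs to the iteration or to the problem. An agent makes about $T_d$ evaluations while a message is in transit, and it could use them to explore. However, it sees only one coordinate of the map, and the map changes between evaluations.

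The analyses of asynchronous and running iterations in [1]–[4] concern particular algorithms. The closest lower bound is due to Madden, Becker and Dall'Anese [5]. They found the optimal order of the tracking error for strongly convex minimization by gradient-span methods in an infinite-dimensional Hilbert space, without delay and with access to past functions. Statistical limits for drifting affine fixed points are studied in [6]. For a single static contraction, cutting methods outperform iteration in fixed dimension [7]–[9]. Trade-offs between rounds and queries for static Brouwer problems appear in [10]. The optimal dependence of the tracking error on the delay does not appear to have been studied.

The results are as follows, with $T:=T_d+1$.

(i) In the $\ell_\infty$ norm, the factor multiplying $\sigma/(1-L)$ has exact order $T^{1-1/(N-2)}$ for $N\ge4$ (Theorem 2).

(ii) In the $\ell_2$ norm, no smallness of $L$ is needed. The drift is amplified by $(1-L)^{-1/2}$, and the delay factor has exact order $T^{1-1/(N-1)}$ (Theorem 3). The exponents differ because an $\ell_\infty$ agent can use its own undelayed evaluations to save one dimension of search, whereas an $\ell_2$ agent cannot.

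The same tools settle the synchronous problem in every norm, up to a factor depending on the dimension (Theorem 1).

All results concern deterministic algorithms with unrestricted computation and message size. The algorithms attaining the bounds are not claimed to be computationally efficient. They borrow the $\ell_\infty$ pyramids of Chen, Li and Yannakakis [8] and the generalized centerpoints of Haslebacher, Lill, Schnider and Weber [9]. They measure progress by counting pairs of distant hypotheses, an idea used in active learning by Dasgupta [11].

Section II treats synchronous tracking and introduces the tools. Section III proves the main results, Section IV gives examples, and Section V concludes. Three lemmas are proved in the Appendix.

## II. Optimal Tracking of Time-Varying Fixed Points

Fix a norm on $\mathbb R^m$, with closed balls $B(a,s)$, and fix known parameters $0<L<1$, $\sigma>0$ and $e_f\ge0$. An *instance* is a sequence of maps $f^{(t)},\tilde f^{(t)}:\mathbb R^m\to\mathbb R^m$ satisfying the hypotheses of [1] on the whole space.

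**Assumption 1.** Each $f^{(t)}$ is $L$-Lipschitz. Its fixed point is denoted by $z^{(t)}$.

**Assumption 2.** $\|z^{(t+1)}-z^{(t)}\|\le\sigma$ for all $t$.

**Assumption 3.** $\|\tilde f^{(t)}(y)-f^{(t)}(y)\|\le e_f$ for all $t$ and $y$.

A synchronous algorithm selects $x^{(t)}$ as a function of its past observations and then observes $\tilde f^{(t)}(x^{(t)})$. The optimal error is
$$\mathcal E_0:=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\|x^{(t)}-z^{(t)}\|.\tag{3}$$

The norm enters through its modulus of smoothness [12],
$$\rho(s):=\max_{\|u\|=\|v\|=1}\tfrac12\big(\|u+sv\|+\|u-sv\|\big)-1,\qquad s\ge0.$$
This function is convex, and $\max\{0,s-1\}\le\rho(s)\le s$. Hence there is a unique $\tau\in[1-L,2)$ with $\rho(\tau)=1-L$. For $m\ge2$, the $\ell_\infty$ norm has $\rho(s)=s$ and $\tau=1-L$. The $\ell_2$ norm has $\rho(s)=\sqrt{1+s^2}-1$ and $\tau=\sqrt{(1-L)(3-L)}$.

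Call $\tilde f^{(t)}(y)-y$ the *residual* at $y$. A linear functional $\varphi$ *norms* $q$ if it has dual norm one and $\varphi(q)=\|q\|$. The first lemma says that the residual points toward a whole neighborhood of a distant fixed point.

**Lemma 1.** Suppose that $\|q\|>2e_f/(1-L)$ and $\|z^{(t)}-y-q\|\le\tau\|q\|/8$. Then the residual $v$ at $y$ satisfies $\varphi(v)>0$ for every $\varphi$ that norms $q$.

*Proof.* Write $p=z^{(t)}-y=q+h$. Then $\|p-v\|\le L\|p\|+e_f$ and $\|p\|\ge3\|q\|/4$. Convexity gives $\rho(\|h\|/\|q\|)\le(1-L)/8$, so
$$\varphi(p)\ge2\|q\|-\|q-h\|\ge\|p\|-(1-L)\|q\|/4 .$$
Therefore $\varphi(v)\ge\varphi(p)-\|p-v\|\ge(1-L)\|q\|/2-e_f>0$. ∎

Given $R>0$, define
$$X(x,v):=\{g:\ \|g-x\|\ge R,\ \ \|g-x-\lambda v\|\ge\|g-x\|\ \text{ for all }\lambda\ge0\}.$$
By the formula for the directional derivative of a norm, the second condition holds exactly when $\varphi(v)\le0$ for some $\varphi$ that norms $g-x$.

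An *$(a,\Delta)$-list* is a finite nonempty list of pairs of points of $B(a,2\Delta)$, in which the members of each pair are at least $2R$ apart. Repetitions are allowed. The next lemma adapts the $\ell_p$ centerpoint theorem of [9] to pairs and to general norms.

**Lemma 2.** For every $(a,\Delta)$-list there is a point $x\in B(a,4\Delta)$ such that, for every $v$, at least a fraction $1/(m+1)$ of the pairs have a member in $X(x,v)$.

The algorithms are assembled from *tests*. A test has a duration $n$ and parameters $\gamma\in(0,1)$, $\Lambda\ge1$ and $R\ge r$, where
$$r:=\sigma n\lceil5m/\gamma\rceil .\tag{4}$$
After a test, a point $g$ is called *plausible* if some instance reproduces the observations of the test and has $\|z^{(t)}-g\|\le2r$ throughout it. The input of a test is any $(a,\Delta)$-list with $\Delta\ge R$. Provided that the true fixed point stays in $B(a,2\Delta)$, the test must meet two requirements:

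- All its evaluation points lie in $B(a,\Lambda\Delta)$.
- At its end, at least a fraction $\gamma$ of the pairs have an implausible member.

In the distributed setting, plausibility refers to those observations of the test that all agents know at its end.

**Lemma 3.** If a test exists, then there is an algorithm whose evaluation points are eventually within $C\Lambda R$ of $z^{(t)}$, where $C$ is an absolute constant.

**Theorem 1.** For every norm on $\mathbb R^m$, and with an absolute constant $C$,
$$\max\Big\{\frac{e_f}{1-L},\ \frac\sigma\tau\Big\}\le\mathcal E_0\le C\Big(\frac{e_f}{1-L}+\frac{m^2\sigma}{\tau}\Big).$$
For the $\ell_\infty$ norm and $m\ge2$, one has $\mathcal E_0=(e_f+\sigma)/(1-L)$, so (1) is exactly optimal.

*Proof.* For the upper bound, take $n=1$, $\gamma=1/(m+1)$, $\Lambda=4$ and $R=3e_f/(1-L)+16r/\tau$. Evaluate the map at the point $x$ of Lemma 2, and let $v$ be the residual. By Lemma 1 with $q=g-x$, no $g\in X(x,v)$ is plausible. This is a test, and Lemma 3 applies.

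For the lower bound, let $R>0$ and $S:=R(1+\rho(\sigma/R))$ satisfy $R\le LS+e_f$. Let $u,v$ attain $\rho(\sigma/R)$, and put
$$F(y)=\tfrac12(\|y-Ru\|+\|y+Ru\|).$$
Since $F$ is even and convex, $\max_\pm F(y\pm\sigma v)\ge F(\sigma v)=S$ for every $y$. Starting from $w^{(-1)}=0$, one can therefore choose $w^{(t)}=w^{(t-1)}\pm\sigma v$ so that $F(x^{(t)}-w^{(t)})\ge S$.

Put $z_\pm=w^{(t)}\pm Ru$. The two balls $B(z_\pm,L\|x^{(t)}-z_\pm\|+e_f)$ intersect, since their radii sum to at least $2R$. Give the algorithm a common point $y$ as its observation. Choose $y_\pm$ within $e_f$ of $y$ and within $L\|x^{(t)}-z_\pm\|$ of $z_\pm$, and define
$$f^{(t)}_\pm=z_\pm+\frac{\|\cdot-z_\pm\|}{\|x^{(t)}-z_\pm\|}(y_\pm-z_\pm),\qquad \tilde f^{(t)}_\pm=f^{(t)}_\pm+y-y_\pm .$$
If $x^{(t)}=z_\pm$, take $f_\pm^{(t)}\equiv z_\pm$. These are two instances with the same iterates, and the mean of their errors is at least $S$ at every step. Thus $\mathcal E_0\ge S$.

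If $e_f>0$, the choice $R=e_f/(1-L)$ is allowed and gives $S\ge R$. The choice $R=L\sigma/\tau$ is allowed and gives $S\ge\sigma/\tau$, because $\rho(\tau/L)\ge(1-L)/L$. In $\ell_\infty$, the choice $R=(L\sigma+e_f)/(1-L)$ gives $S=(\sigma+e_f)/(1-L)$, which matches (1). ∎

## III. Optimal Asynchronous and Distributed Tracking

### A. Distributed Computation

There are now $N=m$ agents. At time $t$, agent $i$ selects a point $y^{(t,i)}\in\mathbb R^N$ and observes the number $\tilde f^{(t)}_i(y^{(t,i)})$. Its iterate is its own coordinate of that point, $x_i^{(t)}:=y_i^{(t,i)}$. Exploration is thus charged to the tracking error.

**Assumption 4.** The point $y^{(t,i)}$ is a function of the observations of agent $i$ up to time $t-1$ and of the observations of all agents up to time $t-T$, where $T=T_d+1$.

This is the information that is guaranteed when every pair of agents communicates with delay at most $T_d$. The iteration of [1] with maximal delays is one such algorithm. Let $\mathcal E_\infty$ and $\mathcal E_2$ denote the value of (3) in this model for the $\ell_\infty$ and $\ell_2$ norms.

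For $N\ge2$, and in both norms,
$$\mathcal E\ge\max\{e_f/(1-L),\ L\sigma T/2\}.\tag{5}$$
For the first term, note that the maps $Ly\pm e_f\mathbf e_1$ share the approximation $Ly$. For the second, take $f^{(t)}(y)=(Ly_2,w^{(t)},0,\dots,0)$, where $w$ rises or falls at speed $\sigma/2$ throughout each interval $[kT,(k+1)T]$. The iterate $x_1^{((k+1)T)}$ does not depend on the direction chosen in that interval, while the two possible targets differ by $L\sigma T$.

The main lower bounds use two contractions that differ only on a thin moving set. The following lemma shows when that set can evade all evaluations forever.

**Lemma 4.** Let $h=\lceil T/2\rceil$, $R>0$ and $\|u\|=1$. Let $\Xi\subset\mathbb R^N$ be a finite set of diameter at most $\sigma h$. Let $\phi:\mathbb R^N\to\mathbb R$ be 1-Lipschitz, zero at the origin, and invariant under translations by the span of $\Xi$. Put
$$\Omega:=\{y:\ L\phi(y)<R-L\|y-Ru\|\}.$$
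Suppose that a uniformly random $\xi\in\Xi$ satisfies
$$\mathbb P\{Y(\xi_i)-\theta\xi\in\Omega\}\le\frac1{9Nh}\tag{6}$$
for every $i$ with $u_i\ne0$, every $\theta\in[\frac12,1]$ and every function $Y:\mathbb R\to\mathbb R^N$. Then every algorithm has asymptotic error at least $R/2$ on some instance with exact evaluations.

Below, constants in $O(\cdot)$ depend only on $N$.

### B. Contractions in the $\ell_\infty$ Norm

**Theorem 2.** Let $N\ge4$ and $1/2\le L<1$. There are an absolute constant $c>0$ and a constant $C_N$ such that
$$c\,\Phi\le\mathcal E_\infty\le C_N\Phi,\qquad \Phi:=\sigma T+\frac{e_f+\sigma T^{\frac{N-3}{N-2}}}{1-L}.$$
The lower bound also holds for $N=3$.

*Proof of the lower bound.* Apply Lemma 4 with $u=\mathbf 1$ and $\phi(y)=\bar y$, the mean of the entries of $y$. Set
$$M=\big\lceil(9N^24^Nh)^{\frac1{N-2}}\big\rceil,\qquad \eta=\frac{\sigma h}{2M},\qquad R=\frac{L\eta}{2(1-L)} .$$
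Let $\Xi$ consist of the vectors in $\eta\{-M,\dots,M\}^N$ with zero sum. Zero is the most likely value of a sum of independent uniform variables on $\{-M,\dots,M\}$, so $|\Xi|\ge(2M+1)^{N-1}/N$.

If $y\in\Omega$, then $\|y-R\mathbf 1\|\ge R-y_j$ gives $y_j-\bar y>-\eta/2$ for all $j$. For a fixed vector $Y$, the relation $Y-\theta\xi\in\Omega$ therefore implies
$$\xi_j/\eta\le c_j:=\big\lfloor(Y_j-\bar Y+\eta/2)/(\theta\eta)\big\rfloor,\qquad\textstyle\sum_jc_j\le N .$$
The numbers $c_j-\xi_j/\eta$ are nonnegative integers with sum at most $N$, which leaves at most $4^N$ choices of $\xi$. Since $\xi_i$ takes at most $2M+1$ values, the probability in (6) is at most $N4^N(2M+1)^{2-N}\le1/(9Nh)$.

For $N\ge3$, the number $M$ is at most an absolute constant times $h^{1/(N-2)}$. Lemma 4 and (5) now give the lower bound. ∎

*Proof of the upper bound.* A test is constructed with
$$M=\lceil T^{\frac1{N-2}}\rceil,\quad n=2^N(4M+1)^{N-2}+T,\quad\gamma=\frac1{N(N+1)},\quad R=C_*\Big(r+\frac{e_f+r/M}{1-L}\Big).$$
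The large constant $C_*=C_*(N)$ is chosen last, and the constants in Steps 3 and 4 do not depend on it. Since $n=O(T)$, one has $r=O(\sigma T)$ and $R=O(\Phi)$. Lemma 3 will then finish the proof.

Let $\mathcal K_j:=\{q:q_j=\|q\|\}$. This is a convex cone, and the $j$th coordinate norms each of its elements. Lemma 1 yields the following sign rule.

> **(S)** If $z^{(t)}-y$ is within $(1-L)R/16$ of a vector $Q\in\pm\mathcal K_j$ with $\|Q\|\ge R/2$, then $\pm(\tilde f_j^{(t)}(y)-y_j)>0$.

*Step 1: Reduction to two opposite points.* Let $x$ be given by Lemma 2. Let $\gamma_j^\pm$ be the fraction of pairs having a member $g\in x\pm\mathcal K_j$ with $\|g-x\|\ge R$.

If $v\in\{\pm1\}^N$ and $g\in X(x,v)$, then $g-x\in-v_j\mathcal K_j$ for some $j$. Otherwise, moving $x$ along $v$ would reduce all the largest entries of $g-x$ in absolute value. It follows that $\sum_j\min\{\gamma_j^+,\gamma_j^-\}\ge1/(N+1)$, so $\gamma_i^+,\gamma_i^-\ge\gamma$ for some $i$.

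Any two points $g,g'$ taken from these two opposite classes satisfy
$$\|g-g'\|=\|g-x\|+\|x-g'\|,\qquad\|g-x\|,\ \|g'-x\|\ge R.\tag{7}$$
It suffices to ensure that no two points satisfying (7) are both plausible, because one of the two classes is then entirely implausible.

The test consists of $2^N$ scans, one for each orthant that may contain $g-x$, followed by $T$ idle steps at $a$ in which the observations are delivered. The scans are reflections of one another, so only the scan for $g-x\ge0$ is described.

*Step 2: The scan.* The vectors $d_j=(\cos(\pi(k-j)/N))_{k=1}^N$ lie in a common plane $\Pi$. They satisfy
$$B(d_j,\beta)\subset\mathcal K_j,\qquad\beta:=\tfrac12\big(1-\cos(\pi/N)\big).\tag{8}$$
A nonzero vector of $\Pi$ has at most one zero entry. Hence $\Pi$ contains no coordinate vector, and some $\ell\perp\Pi$ has no zero entry. Reflect $\ell$ and the $d_j$ in suitable coordinates, and replace $d_j$ by $-d_j$ where necessary. This preserves (8) and allows us to assume that $\ell>0$ and $\ell^{\mathsf T}\mathbf 1=1$.

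Since $N\ge4$, there is a subspace $W$ of dimension $N-2$ with $\Pi\subseteq W\subset\ell^\perp$. Fix $u\in\ell^\perp\setminus W$. Let $A_j$ be an $N\times(N-2)$ matrix whose first column is $u$ and whose other columns complete $d_j$ to a basis of $W$. All these objects depend only on $N$.

Count time from the start of the scan. Enumerate $\{-2M,\dots,2M\}^{N-2}$ as $k^{(0)},k^{(1)},\dots$ in snake order, so that consecutive points are neighbors and the first coordinate is nondecreasing. A *layer* is the set of times with a given first coordinate. During one layer, the fixed point of any instance moves by at most $\sigma n/M\le r/M$.

Put $b=x+6r\mathbf 1$ and $\delta=C_1r/M$. Agent $j$ evaluates at
$$y^{(t,j)}=b+\delta\big(A_jk^{(t)}+\mu_j^{(t)}d_j\big).\tag{9}$$
It starts with $\mu_j^{(0)}=0$. It adds $G$ to $\mu_j$ if its own residual is positive, and subtracts $G$ otherwise. The constants $C_1\ge1$ and $G\ge2$ are chosen below. No communication is needed during the scan.

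The point $b+\delta A_jk^{(t)}$ is within $O(\Delta)$ of the true fixed point. By (8) and (S), $|\mu_j|$ decreases whenever $\delta|\mu_j|$ exceeds a large multiple of $\Delta$. All evaluation points thus lie in $B(a,O(\Delta))$.

*Step 3: A slowly moving point between the two hypotheses.* Suppose that $g,g'$ satisfy (7), that $g-x\ge0$, and that both are plausible. Let $z^{(t)}$ and $\hat z^{(t)}$ be the fixed points of the two witnessing instances. With $D=\|g-x\|$, the set
$$B\big(z^{(t)},D\big)\cap B\big(\hat z^{(t)},\|z^{(t)}-\hat z^{(t)}\|-D\big)$$
is a nonempty box. Moving both centers by at most $\epsilon$ moves the endpoints of its sides by at most $3\epsilon$. For the centers $g,g'$, the box contains $x$. Hence the point $p^{(t)}$ obtained by clipping $x$ to the box satisfies $\|p^{(t)}-x\|\le6r$ and moves by at most $3\sigma$ per step.

Suppressing $t$, one has $0\le\ell^{\mathsf T}(b-p)\le12r$. For large $C_*$,
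$$\ell^{\mathsf T}(z-p)\ge D\min_k\ell_k-8r\ge\tfrac12D\min_k\ell_k\ge12r .$$
The segment $[p,z]$ therefore meets $b+\ell^\perp$ at
$$q=p+\ell^{\mathsf T}(b-p)\,\frac{z-p}{\ell^{\mathsf T}(z-p)} .$$
The quotient is $O(1)$ and changes by $O(\sigma/D)$ per step. Thus $\|q^{(t)}-b\|=O(r)$, and $q^{(t)}$ moves by $O(\sigma)$ per step. Since $p$ lies in the box and $q\in[p,z]$,
$$\|z-q\|+\|q-\hat z\|=\|z-\hat z\|.\tag{10}$$
Both summands are at least $R-O(r)\ge R/2$.

Choose $C_1$ so that, for every $j$ and $t$,
$$q^{(t)}=b+\delta(A_j\kappa+\lambda d_j)\quad\text{with}\quad\|\kappa\|_\infty,\ |\lambda|\le M.\tag{11}$$
The entry $\kappa_1$ does not depend on $j$, and it changes by $O(\sigma/\delta)=O(1)$ per step. Let $t_0$ be the first time at which $k_1^{(t)}\ge\kappa_1$. At that time $k_1^{(t_0)}=\kappa_1+O(1)$, and at least $M$ layers have been completed.

Choose $j$ to index an entry of $z^{(t_0)}-\hat z^{(t_0)}$ of largest absolute value. By (10), the two trajectories can be renamed $z_+,z_-$ so that
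$$w_\pm:=z_\pm^{(t_0)}-q^{(t_0)}\in\pm\mathcal K_j,\qquad\|w_\pm\|\ge R/2 .$$
From now on, $\kappa$ and $\lambda$ are the coefficients in (11) for this $j$ at time $t_0$. The layer of $t_0$ contains a time $t_1\ge M$ with $k^{(t_1)}=\kappa+O(1)$.

*Step 4: The observations of agent $j$ are contradictory.* For $0\le s\le t_1$, let $\nu_s=\lambda-\mu_j^{(t_1-s)}$. By (9) and (11),
$$z_\pm^{(t_1-s)}-y^{(t_1-s,j)}=w_\pm+\delta\nu_sd_j+\epsilon_s^\pm,\qquad\|\epsilon^\pm_s\|\le C_2\delta(s+1).\tag{12}$$
Here $\epsilon_s^\pm=z_\pm^{(t_1-s)}-z_\pm^{(t_0)}+\delta A_j(\kappa-k^{(t_1-s)})$, so $C_2=C_2(N)$ does not depend on $G$. Set $G=\max\{2,C_2/\beta\}$.

Suppose that $\nu_s\ge G(s-2)$. By (8), the vector
$$Q=w_++\delta(\nu_s+2G)d_j+\tfrac{s}{s+1}\epsilon_s^+$$
lies in $\mathcal K_j$ and has norm at least $R/2$. It differs from the left side of (12), taken with the sign $+$, by at most $(2G+C_2)\delta$. For large $C_*$ this is at most $(1-L)R/16$. By (S), the residual of agent $j$ at time $t_1-s$ is positive. Likewise, using $z_-$, it is negative if $\nu_s\le-G(s-2)$.

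Assume that $\nu_0\ge0$; the other case is symmetric. If $\nu_s\ge Gs$ and $s<t_1$, then $\nu_{s+1}\ge G(s-1)$. The residual at time $t_1-s-1$ is then positive, which forces $\nu_{s+1}=\nu_s+G$. By induction,
$$\lambda=\nu_{t_1}\ge Gt_1\ge2M,$$
contradicting (11). ∎

**Corollary 1.** If $L\ge1/2$ and $N\ge3+\log_2T$, then (2) is within an absolute constant factor of $\mathcal E_\infty$.

*Proof.* In this range, $T^{1/(N-2)}\le2$. ∎

**Remark 1.** Steps 1 and 3 also give upper bounds for smaller networks.

For $N=2$, take $\ell=(1,1)/2$, $W=\{0\}$ and $M=T$. Both agents evaluate at $b+\delta ku$ for $k=-2M,\dots,2M$. At time $t_0$ this point is within $O(\delta)$ of $q^{(t_0)}$, so (S) gives one residual both signs. Hence $\mathcal E_\infty=O\big(\sigma T+(e_f+\sigma)/(1-L)\big)$.

For $N=3$, take $\ell=(1,1,2)/4$, $d_1=d_2=-d_3=(1,1,-1)$, $W=\mathbb Rd_1$ and $M=\lceil T/\log_2(2T)\rceil$. In each layer, agent $j$ bisects the range $[-M,M]$ of $\mu_j$ for $\lceil\log_2(2M)\rceil$ steps, moving up after a positive residual. In the layer of $t_0$, rule (S) makes the residual positive for $\mu_j\le\lambda+2$ and negative for $\mu_j\ge\lambda-2$. Bisection retains $\lambda$ and reaches a value satisfying both conditions, which is a contradiction. Hence $\mathcal E_\infty=O\big(\sigma T+(e_f+\sigma\log(2T))/(1-L)\big)$. This matches the lower bound except for the logarithm.

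### C. Contractions in the $\ell_2$ Norm

**Theorem 3.** Let $N\ge2$ and $1/2\le L<1$. Up to positive factors depending only on $N$,
$$\mathcal E_2\asymp\sigma T+\frac{e_f}{1-L}+\frac{\sigma T^{\frac{N-2}{N-1}}}{\sqrt{1-L}} .$$

*Proof of the lower bound.* Apply Lemma 4 with $u=\mathbf e_1$, $\phi(y)=|y_1|$ and $\Xi=\eta(\{0\}\times\{1,\dots,M\}^{N-1})$, where
$$M=\lceil(9Nh)^{\frac1{N-1}}\rceil,\qquad\eta=\frac{\sigma h}{M\sqrt N},\qquad R=\frac{L\eta}{4\sqrt{1-L^2}} .$$
If $(y_1,y')\in\Omega$, then
$$\|y'\|^2<(R/L-|y_1|)^2-(R-y_1)^2\le R^2(L^{-2}-1)=\eta^2/16 .$$
Only $i=1$ occurs in (6), and $Y(\xi_1)$ is constant. The points of $\theta\Xi$ are at least $\eta/2$ apart, so at most one $\xi$ produces the event in (6). Its probability is at most $M^{1-N}\le1/(9Nh)$. Lemma 4 and (5) give the claim. ∎

*Proof of the upper bound.* Let $M=\lceil T^{1/(N-1)}\rceil$. Choose a maximal $(1/M)$-separated set $\{\omega_k\}$ on the unit sphere, in geodesic distance, and order it by the angle with $\mathbf e_1$. It has $O(T)$ points. A band of angular width $2/M$ contains $O(M^{N-2})$ of them, by comparing areas. Hence two points at distance at most $2/M$ have indices that differ by $O(M^{N-2})$.

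Let $x$ be given by Lemma 2. At step $k$ of the test, all agents evaluate at $y_k=x+2r\omega_k$. Afterwards they idle at $a$ for $T$ steps, so that each knows every residual $v_k$. Thus $T\le n=O(T)$. Take $\gamma=1/(N+1)$ and, for a large $C_*=C_*(N)$,
$$R=C_*\Big(r+\frac{e_f}{1-L}+\frac r{M\tau}\Big).$$
This has the order claimed in the theorem.

Let $\{\psi_k\}$ be a continuous partition of unity on the sphere, with $\psi_k$ vanishing outside the ball of radius $1/M$ about $\omega_k$. Put $V(\omega)=\sum_k\psi_k(\omega)v_k$. This map depends only on the observations.

If no $g$ with $\|g-x\|\ge R$ is plausible, every pair has an implausible member. Otherwise, take any such $g$ and a witnessing trajectory $z^{(k)}$, and put
$$Q(\omega)=\sum_k\psi_k(\omega)z^{(k)}-x-2r\omega .$$
Then $\|Q(\omega)-(g-x)\|\le4r$, so $\|Q(\omega)\|\ge R/2$. If $\psi_k(\omega)>0$, then
$$\|z^{(k)}-y_k-Q(\omega)\|=O(\sigma M^{N-2}+r/M)=O(r/M).$$
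For large $C_*$, Lemma 1 gives $\langle Q(\omega),v_k\rangle>0$ for these $k$. Consequently,
$$\langle Q(\omega),V(\omega)\rangle>0\quad\text{for all }\omega.\tag{13}$$

As a map into $\mathbb R^N\setminus\{0\}$, $V$ is therefore homotopic to $Q$, and hence to the constant $g-x$. So there is a point $\omega^*$ at which $V(\omega^*)$ is a positive multiple of $\omega^*$. Otherwise, $(1-s)V(\omega)-s\omega$ would be a homotopy to the antipodal map, which has nonzero degree.

The point $\omega^*$ depends only on $V$, whereas (13) holds for the map $Q$ of every plausible $g$ with $\|g-x\|\ge R$. Every such $g$ thus satisfies
$$\langle g-x,\omega^*\rangle\ge\langle Q(\omega^*),\omega^*\rangle>0 .$$
No point of $X(x,\omega^*)$ is plausible. By Lemma 2 this is a test, with $\Lambda=6$. Since all agents use the same evaluation points, Lemma 3 completes the proof. ∎

## IV. Examples

### A. The Gain over the Running Iteration

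The running iteration attains (2). Take $e_f=0$ and $f_i^{(t)}(y)=Ly_{i+1}+(1-L)\sigma t$, with cyclic indices, $N\ge2$ and all delays equal to $T_d$. The fixed point is $\sigma t\mathbf 1$. The iterates approach $(\sigma t-E)\mathbf 1$, where substitution gives $E=\sigma(1+LT_d)/(1-L)$.

For instance, let $1/(1-L)=T\ge2$. The running iteration then has worst-case $\ell_\infty$ error of order $\sigma T^2$. The optimal error has order $\sigma T$ for two agents, $\sigma T^{3/2}$ for four, and $\sigma T^{5/3}$ for five.

### B. Feedback-Based Gradient Methods

Consider the map
$$f^{(t)}(y)=\mathsf{Proj}_{\mathcal X^{(t)}}\{y-\alpha(\nabla g^{(t)}(y)+\eta y)\},$$
where $\mathcal X^{(t)}$ is a box, $g^{(t)}$ is convex with $M_g$-Lipschitz gradient, and $\eta>0$ is a regularization weight. The asynchronous analysis in [1] asks for $\eta>(\sqrt{N_d+1}-1)M_g/2$ when an agent may hold $N_d$ outdated variables.

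With $\alpha=2/(M_g+2\eta)$, the map is an $\ell_2$ contraction with $L=M_g/(M_g+2\eta)$. For every $0<\eta\le M_g/2$, Theorem 3 supplies a distributed algorithm that tracks the regularized minimizer with error
$$O\Big(\sigma T+\frac{M_g}{\eta}\,e_f+\sqrt{\frac{M_g}{\eta}}\;\sigma T^{\frac{N-2}{N-1}}\Big),$$
even when every link is delayed. Its evaluation points need not lie in $\mathcal X^{(t)}$.

## V. Conclusion

For a network of fixed size, the delay multiplies the conditioning of the tracking problem only through a sublinear power. That power was determined exactly for $\ell_\infty$ contractions with at least four agents and for $\ell_2$ contractions with at least two. The logarithmic gap for three agents in $\ell_\infty$ remains open. Other open questions are the dependence of the constants on $N$, and the optimal error for randomized algorithms or for agents that hold several coordinates.

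## Appendix

*Proof of Lemma 2.* For each $v$, let $U_v$ be the set of $x$ for which less than a fraction $1/(m+1)$ of the pairs meet $X(x,v)$. This set is open, because the condition $g\in X(x,v)$ is closed in $x$.

Suppose that the sets $U_v$ cover $B(a,4\Delta)$. This ball has covering dimension $m$. Hence it has a finite partition of unity $\{\psi_k\}$, with $\psi_k$ supported in some $U_{v_k}$, such that at most $m+1$ functions are positive at any point. Put $V=\sum_k\psi_kv_k$.

For each $x$, some pair meets none of the sets $X(x,v_k)$ with $\psi_k(x)>0$. One of its members $g$ has $\|g-x\|\ge R$. The convex function $F=\|g-\cdot\|$ then has a negative directional derivative at $x$ along each of these $v_k$, and so also along $V(x)$. In particular, $V$ never vanishes.

Apply Brouwer's theorem to $x\mapsto x+V(x)$ followed by radial retraction onto the ball. It gives a point $x$ with $\|x-a\|=4\Delta$ at which $V(x)$ is a positive multiple of $x-a$. For the corresponding $F$, one has $F(a)\le2\Delta\le F(x)$. By convexity, the derivative of $F$ at $x$ along $x-a$ is nonnegative, a contradiction. ∎

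*Proof of Lemma 3.* The algorithm works in phases. A phase starts with a known bound $\|z^{(t)}-a\|\le\Delta$, where $\Delta\ge C_0R$. Put $K=\lceil2\log_2(2\Delta/r+3)\rceil$. Since $R\ge r$, a large absolute constant $C_0$ ensures that $3rK\le\Delta/32$ and $R\le\Delta/32$.

The phase has $K$ stages, each made of $\lceil5m/\gamma\rceil$ tests. By (4), the fixed point moves by at most $r$ per stage, so it stays in $B(a,2\Delta)$.

Fix a maximal $r$-separated subset of $\mathbb R^m$. A ball of radius $s$ contains at most $(2s/r+1)^m$ of its points. A *path* is a sequence $g_1,\dots,g_K$ of these points with $\|g_1-a\|\le\Delta+r$ and $\|g_{k+1}-g_k\|\le3r$. There are at most $(2\Delta/r+3)^m7^{mK}$ paths.

Call two paths *distant* if their last points are more than $\Delta/4$ apart. For every $k$, their $k$th points then lie in $B(a,2\Delta)$ and are at least $\Delta/4-6rK\ge2R$ apart.

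Each test of stage $k$ receives the $k$th points of all distant pairs of surviving paths. Afterwards, paths whose $k$th point is implausible are discarded. If no distant pair is left, the algorithm idles at $a$. A stage multiplies the number of distant pairs by at most $e^{-5m}$. Since $49e^{-5}<1/2$, the number remaining at the end is at most
$$(2\Delta/r+3)^{2m}(49e^{-5})^{mK}<1 .$$

One path has $g_k$ within $r$ of the true fixed point at the start of stage $k$, for every $k$. This path is never discarded. The last point of any surviving path is therefore within $\Delta/4+2r\le\Delta/2$ of the current fixed point. The next phase uses such a point as its center and $\max\{\Delta/2,C_0R\}$ as its radius.

Eventually $\Delta=C_0R$, and all evaluation points are then within $(\Lambda+2)C_0R$ of $z^{(t)}$. To initialize, evaluate at the origin and use
$$\|z^{(t)}\|\le\frac{\|\tilde f^{(0)}(0)\|+e_f}{1-L}+\sigma t .$$
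In the distributed setting, the agents first wait $T$ steps to learn $\tilde f^{(0)}(0)$. They then maintain identical sets of paths, since only shared observations are used to discard them. ∎

*Proof of Lemma 4.* Given $\xi^{(0)},\xi^{(1)},\dots\in\Xi$, let $w^{(t)}$ interpolate linearly between the values $w^{(kh)}=\xi^{(k)}$. Define
$$f^{(t)}(y)=w^{(t)}+L\phi(y)u,$$
$$\hat f^{(t)}(y)=w^{(t)}+\max\{L\phi(y),\,R-L\|y-w^{(t)}-Ru\|\}\,u .$$
Both sequences are instances, with fixed points $w^{(t)}$ and $w^{(t)}+Ru$. Their $i$th coordinates agree at $y$ unless $u_i\ne0$ and $y-w^{(t)}\in\Omega$.

Run the algorithm on $f$, with independent uniform $\xi^{(k)}$. Let $E_k$ be the event that $y^{(t,i)}-w^{(t)}\in\Omega$ for some $i$ with $u_i\neq0$ and some $t\in[kh,(k+1)h)$. This event is determined by $\xi^{(0)},\dots,\xi^{(k+1)}$.

For such $t$, one has $t-T\le(k-1)h$. All information received from other agents is therefore determined by $\xi^{(0)},\dots,\xi^{(k-1)}$. Condition on these variables. Condition also on the one of $\xi^{(k)},\xi^{(k+1)}$ that has the smaller weight in $w^{(t)}$, and call the other $\xi$. Its weight $\theta$ is at least $1/2$.

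The functions evaluated by agent $i$ up to time $t$ involve $\xi$ only through $\xi_i$. By induction on time, so do its evaluation points. Thus $y^{(t,i)}-w^{(t)}=Y(\xi_i)-\theta\xi$ for some function $Y$. A union bound and (6) give
$$\mathbb P\big(E_k\mid\xi^{(0)},\dots,\xi^{(k-1)}\big)\le1/9 .$$

Now fix the $\xi^{(k)}$ successively. Suppose that $\xi^{(0)},\dots,\xi^{(k-1)}$ have been fixed so that $E_{k-1}$ has conditional probability at most $1/3$, with $E_{-1}=\emptyset$. A random $\xi^{(k)}$ causes $E_{k-1}$ with probability at most $1/3$. By Markov's inequality, it raises the conditional probability of $E_k$ above $1/3$ with probability at most $1/3$. Some value avoids both outcomes, and the construction continues.

For the resulting sequence, no $E_k$ occurs. The algorithm then has the same iterates on $f$ and on $\hat f$, whose fixed points are always $R$ apart. On one of these instances its asymptotic error is at least $R/2$. ∎
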